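# Beyond a critical angle, the unsafeguarded secant level-set method fails from almost every starting pair for generic norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun, and Yuan [SIAM J. Optim., 34 (2024), pp. 2038–2066] minimize a gauge $p$ subject to $\|Ax-b\|\le\varrho$ by applying the secant method to an equation $\varphi(\lambda)=\varrho$, where $\varphi$ is the residual norm of the regularized least-squares problem. Their local theory requires $\varphi$ to be semismooth. We show that without this hypothesis the outcome is governed by the angle $\theta^*$ between the optimal fit and the optimal residual. Let $\theta_c=\arctan\sqrt{2+\sqrt5}\approx64.09^\circ$. (i) If $\theta^*<\theta_c$, the unsafeguarded secant iteration converges locally, at least R-linearly, for every gauge satisfying the usual solvability assumptions. (ii) If $(A,b,\varrho)$ is fixed and $A$ has full row rank $m\ge2$, then for a Baire-generic norm with $\theta^*>\theta_c$ the iteration fails from Lebesgue almost every starting pair, even near the root. For a Lasso instance with such an $A$ and $\theta^*>\theta_c$, appending nearly redundant columns makes the measure of the successful pairs in a prescribed bounded square arbitrarily small. The proofs rest on a dichotomy for increasing Lipschitz equations, with an exact criterion in terms of separate slope bounds on the two sides of the root.

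## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and a noise level $0<\varrho<\|b\|$, the problem studied here is

$$
\min_{x\in\mathbb R^n}\{p(x)\mid \|Ax-b\|\le\varrho\},\tag{CP}
$$

where $p$ is a closed gauge, that is, a closed, convex, nonnegative, positively homogeneous function with $p(0)=0$. Its regularized counterpart is

$$
\min_{x\in\mathbb R^n}\Big\{\tfrac12\|Ax-b\|^2+\lambda p(x)\Big\},\qquad\lambda>0.\tag{P$_\lambda$}
$$

Let $x(\lambda)$ solve (P$_\lambda$). The fit $z(\lambda):=Ax(\lambda)$ and the residual $y(\lambda):=b-z(\lambda)$ do not depend on the choice of solution. The level-set method of Li, Sun, and Toh [6] reduces (CP) to the equation

$$
\varphi(\lambda):=\|y(\lambda)\|=\varrho.\tag{E}
$$

Put $Q:=\{u\in\mathbb R^m\mid A^Tu\in\partial p(0)\}$ and $\lambda_\infty:=\inf\{\lambda>0\mid b\in\lambda Q\}$. As in [5], our standing assumptions are that every (P$_\lambda$) is solvable, that $0<\lambda_\infty<\infty$, and that (E) has a root $\lambda^*>0$. They hold automatically if $p$ is a norm and $A$ has full row rank.

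Li, Sun, and Yuan [5] solve (E) by the secant method, with bisection as a global safeguard. Their local analysis concerns the unsafeguarded iteration and builds on Potra, Qi, and Sun [8]. It needs two properties: $\varphi$ must be semismooth at $\lambda^*$, and its Clarke Jacobian there must be positive. They prove the first when $Q$ is tame and the second when $p$ is polyhedral, and they name non-polyhedral penalties as a subject for further study. Ma, Ma, and Sun [7] have since proved positivity for every gauge. Semismoothness is therefore the only remaining hypothesis.

Metric projections can be semismooth of arbitrarily low order [2] and need not be directionally differentiable [10]. Such irregularity alone does not decide whether the secant method converges. We show that the deciding quantity is the angle $\theta^*$ between $y(\lambda^*)$ and $z(\lambda^*)$, compared with the acute angle $\theta_c$ given by

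$$
\cos^2\theta_c=\frac1{3+\sqrt5},\qquad \theta_c\approx64.09^\circ .
$$

Larger angles occur naturally in sparse problems. For $A=I$ and $p=\|\cdot\|_1$, the Cauchy–Schwarz inequality gives $\theta^*>\theta_c$ whenever at most $19\%$ of the squared residual lies on the support of the solution.

Our results, all for the unsafeguarded iteration with exact function values, are as follows.

1. Fix $(A,b,\varrho)$ with $\operatorname{rank}A=m\ge2$. For a generic norm with $\theta^*>\theta_c$, the starting pairs from which the secant method solves (E) form a Lebesgue null set (Theorem 5.3). The angle cannot be lowered, because $\theta^*<\theta_c$ implies local convergence for every gauge (Theorem 5.1).

2. A finite version holds for the Lasso. Under the same rank and angle conditions, appending nearly redundant columns makes the measure of the successful pairs in a prescribed bounded square arbitrarily small (Corollary 5.4).

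3. Consider increasing functions with slopes in $[\mu_-,L_-]$ to the left of the root and in $[\mu_+,L_+]$ to its right, where $\mu_\pm>0$. With $\omega:=(1+\sqrt5)/2$, put
$$
\Gamma:=\frac{\omega\mu_++\mu_-}{L_+}+\frac{\omega\mu_-+\mu_+}{L_-}.\tag{1.1}
$$
The secant method converges for all such functions from all pairs of distinct points if and only if $\Gamma>1$. If $\Gamma<1$, it fails from almost every pair for a generic function of the class (Theorem 4.1, Proposition 4.2, and Theorem 4.5).

Several earlier results are close to these. Kummer [4] constructed a Lipschitz equation on which Newton's method fails from almost every starting point. That example uses the derivative at the current iterate, which the secant method never evaluates. Burdakov, Dai, and Huang [1] exhibited a symmetric secant four-cycle for a strongly monotone function, and the cycle in section 4.2 is an asymmetric version of theirs. Quartz, Liu, and De Sterck [9] found the sharp contraction threshold for global convergence of Anderson acceleration of depth one, with a scalar four-cycle as the extremal example. In one dimension that method is a secant iteration with the same slope bounds on both sides of the root. We therefore claim no novelty for the threshold $L/\mu<3+\sqrt5$ to which $\Gamma>1$ reduces in that case. Baire category is a classical tool for studying irregular convex bodies; see, for example, [11]. To our knowledge, the criterion (1.1) for unequal bounds, the almost-everywhere failure of the secant method, and its genericity among norms are new.

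Section 2 collects preliminary facts. Section 3 shows how to prescribe $\varphi$ near a point. Section 4 treats scalar equations, section 5 treats (CP), and section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for the metric projector onto $C$, and $f[u,v]:=(f(u)-f(v))/(u-v)$. A function has *slopes in* $[\mu,L]$ on an interval if all its divided differences there lie in $[\mu,L]$. A property is *generic* in a Baire space if it holds outside a countable union of nowhere dense sets. Spaces of functions, including the space of norms on $\mathbb R^n$, carry the topology of locally uniform convergence.

## 2. Preliminaries

Let $\mathcal I$ be an open interval. Call $f:\mathcal I\to\mathbb R$ *admissible* if it is continuous and nondecreasing and has exactly one zero $t^*$. This zero depends continuously on $f$. From a pair $(t_{-1},t_0)\in\mathcal I^2$, the secant iteration computes

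$$
t_{k+1}=t_k-\frac{f(t_k)}{f[t_k,t_{k-1}]},\qquad k\ge0.
$$

It stops if an iterate equals $t^*$. Otherwise it *breaks down* if $f(t_k)=f(t_{k-1})$ or $t_{k+1}\notin\mathcal I$. It *succeeds* if it reaches $t^*$ or produces an infinite sequence converging to $t^*$. We denote by $\mathcal C(f)$ the set of pairs from which it succeeds.

Each iterate is a continuous function of $(f,t_{-1},t_0)$ on the open set where it is defined. Hence success is a Borel condition on $(f,t_{-1},t_0)$. The iteration commutes with affine changes of $t$ and is unaffected by scaling $f$.

Write $e_k:=t_k-t^*$, $f_k:=f(t_k)$, $r_k:=f_k/e_k$, and $s_k:=f[t_k,t_{k-1}]$.

**Lemma 2.1.** *Suppose that $k\ge0$ and that $t_{k+1}$ is defined. For $j\in\{k-1,k\}$,*

$$
e_{k+1}=\Big(1-\frac{r_j}{s_k}\Big)e_j,\qquad f_{k+1}=\Big(1-\frac{f[t_{k+1},t_j]}{s_k}\Big)f_j.\tag{2.1}
$$

*If $k\ge1$, then also*

$$
e_{k+1}=\frac{s_{k-1}}{s_k}\cdot\frac{r_{k-1}-r_k}{r_{k-1}}\,e_k.\tag{2.2}
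$$

*Proof.* Both identities in (2.1) follow from $t_{k+1}=t_j-f_j/s_k$. For (2.2), substitute $f_k-f_{k-1}=-(s_k/s_{k-1})f_{k-1}$ into $e_{k+1}=e_ke_{k-1}(r_k-r_{k-1})/(f_k-f_{k-1})$. ∎

Part (i) of the next lemma is contained in [5, Propositions 3.1–3.3]. Part (ii) is [7, Lemma 1 and Theorem 1].

**Lemma 2.2.**

*(i) For all $\lambda>0$, $y(\lambda)=\Pi_{\lambda Q}(b)$. The function $\varphi$ is locally Lipschitz on $(0,\infty)$, strictly increasing on $(0,\lambda_\infty]$, and equal to $\|b\|$ on $[\lambda_\infty,\infty)$.*

*(ii) For $0<\lambda<\lambda_\infty$, the vectors $y(\lambda)$ and $z(\lambda)$ are nonzero and form an angle $\theta(\lambda)<\pi/2$. If $\varphi$ is differentiable at such a $\lambda$, then*

$$
\frac{\varphi(\lambda)}{\lambda}\cos^2\theta(\lambda)\le\varphi'(\lambda)\le\frac{\varphi(\lambda)}{\lambda}.\tag{2.3}
$$

In particular, $\varphi-\varrho$ is admissible on $(0,\infty)$. Unless another interval is specified, the secant iteration for (E) refers to this function.

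## 3. Properties of the value function $\varphi$

We begin with an estimate that is uniform over all gauges.

**Proposition 3.1.** *For all $\lambda,\lambda'>0$,*

$$
\|y(\lambda')-y(\lambda)\|\le\frac{\varphi(\lambda)}{\lambda}|\lambda'-\lambda|.\tag{3.1}
$$

*Consequently, $\varphi(\lambda)/\lambda$ is nonincreasing.*

*Proof.* The vector $z(\lambda)$ is normal to $\lambda'Q$ at $\hat y:=(\lambda'/\lambda)y(\lambda)$. The nonexpansive map $I-\Pi_{\lambda'Q}$ therefore sends $\hat y+z(\lambda)$ to $z(\lambda)$, while it sends $b$ to $z(\lambda')$. This proves (3.1). For $\lambda'>\lambda$, it follows that $\varphi(\lambda')\le\varphi(\lambda)\lambda'/\lambda$. ∎

For the remainder of this section, fix $(A,b,\varrho)$ with $\operatorname{rank}A=m\ge2$. Let $\mathcal K$ be the space of origin-symmetric compact convex subsets of $\mathbb R^m$ with nonempty interior, equipped with the Hausdorff metric. Both $\mathcal K$ and the space of norms are locally compact, hence Baire. The sets $\{Q'\mid cQ\subseteq Q'\subseteq c^{-1}Q\}$, $0<c<1$, form a neighborhood base at $Q$.

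For $Q\in\mathcal K$ put

$$
u_Q(\lambda):=\Pi_Q(b/\lambda),\qquad\varphi_Q(\lambda):=\lambda\|u_Q(\lambda)\|.
$$

These are jointly continuous in $(Q,\lambda)$. Hence the root $\lambda^*$ and the angle $\theta^*$ are continuous functions of $Q$.

**Proposition 3.2.** *The map $p\mapsto Q$ from the norms on $\mathbb R^n$ to $\mathcal K$ is continuous, open, and onto. Every angle in $(0,\pi/2)$ occurs as $\theta^*$ for some norm.*

*Proof.* If $cp\le p'\le c^{-1}p$, then $cQ\subseteq Q'\subseteq c^{-1}Q$. This gives continuity.

Conversely, suppose that $cQ\subseteq Q'\subseteq c^{-1}Q$. Let $p'$ be the norm whose dual unit ball is
$$
\operatorname{conv}\big(c\,\partial p(0)\cup A^TQ'\big).
$$
Then $cp\le p'\le c^{-1}p$. This ball meets the range of $A^T$ in $\operatorname{conv}(cA^TQ\cup A^TQ')=A^TQ'$, so $p'$ is mapped to $Q'$. Thus the map is open and onto.

As $y$ moves on the sphere $\|y\|=\varrho$ from $\varrho b/\|b\|$ to its negative, the angle between $y$ and $b-y$ passes from $0$ to $\pi$. Choose $y$ giving the desired acute angle, and let $Q$ be the convex hull of $\pm y$ and a sufficiently small ball about the origin. Then $\Pi_Q(b)=y$. ∎

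We next construct boundary arcs that produce a prescribed value function. Fix $Q_0\in\mathcal K$ with root $\lambda^*$, residual $y^*$, and angle $\theta^*>0$. The vectors $y^*$ and $b$ span a plane $\Sigma$. Put $W^*:=(\langle y^*,b\rangle-\varrho^2/2)/\lambda^*$. By the inverse function theorem, for $(\lambda,\psi,W)$ near $(\lambda^*,\varrho,W^*)$ the equations

$$
\|y\|=\psi,\qquad\langle y,b\rangle=\lambda W+\psi^2/2\tag{3.2}
$$

have a unique solution $y\in\Sigma$ near $y^*$, and this solution is smooth in $(\lambda,\psi,W)$.

**Proposition 3.3.** *Let $\frac{\varrho}{\lambda^*}\cos^2\theta^*<\mu_0<L_0<\frac{\varrho}{\lambda^*}$. There is an open neighborhood $U$ of $(\lambda^*,\varrho,W^*)$ with the following property. Suppose that, on an interval $J$, the function $\psi$ has slopes in $[\mu_0,L_0]$, the function $W$ satisfies $W'=-\psi^2/(2\lambda^2)$, and $(\lambda,\psi(\lambda),W(\lambda))\in U$. Define $y(\lambda)$ by (3.2), and put*

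$$
z:=b-y,\qquad u:=y/\lambda,\qquad a:=z/\langle u,z\rangle .
$$

*Then:*

*(i) $0<\langle u(s),a(\lambda)\rangle<1$ for distinct $s,\lambda\in J$.*

*(ii) If $\lambda\in J$, $Q\in\mathcal K$, $u(\lambda)\in Q$, and $\langle\cdot,a(\lambda)\rangle\le1$ on $Q$, then $u_Q(\lambda)=u(\lambda)$ and $\varphi_Q(\lambda)=\psi(\lambda)$.*

*Proof.* For small $U$, all the products $\langle u(s),z(\lambda)\rangle$ are positive. Part (ii) is then the variational characterization of the projection.

It remains to prove the upper bound in (i). The functions involved are locally Lipschitz, and derivatives below are taken almost everywhere. Differentiating (3.2) gives

$$
\lambda\langle y',z\rangle=\lambda W-\psi^2/2=\langle y,z\rangle .
$$

In orthonormal coordinates on $\Sigma$, write $\mathbf n:=z/\|z\|=(\cos\beta,\sin\beta)$ and $\mathbf n^\perp:=(-\sin\beta,\cos\beta)$. Orient the coordinates so that $y=\psi(\cos\vartheta\,\mathbf n+\sin\vartheta\,\mathbf n^\perp)$ with $\vartheta$ near $\theta^*$.

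The last display shows that $\lambda y'=y-h\,\mathbf n^\perp$ for a scalar $h$. Taking inner products with $y$ and with $\mathbf n^\perp$, and using $z'=-y'$, we obtain

$$
h=\frac{\psi-\lambda\psi'}{\sin\vartheta},\qquad\beta'=-\frac{\lambda\psi'-\psi\cos^2\vartheta}{\lambda\|z\|\sin\vartheta}.
$$

For small $U$, the slope bounds give $h>0$ and $\beta'<0$, and $\beta$ varies by less than $\pi$. Since $u'=-h\,\mathbf n^\perp/\lambda^2$,

$$
\frac{d}{ds}\langle u(s),\mathbf n(\lambda)\rangle=\frac{h(s)}{s^2}\sin\big(\beta(s)-\beta(\lambda)\big).
$$

This is positive for $s<\lambda$ and negative for $s>\lambda$. Hence $s=\lambda$ is the unique maximizer, which proves (i). ∎

## 4. The secant method for increasing Lipschitz equations

Fix $0<\mu_\pm\le L_\pm<\infty$. Let $\mathcal F$ be the set of functions $f:\mathbb R\to\mathbb R$ that have a zero $t^*$, slopes in $[\mu_-,L_-]$ on $(-\infty,t^*]$, and slopes in $[\mu_+,L_+]$ on $[t^*,\infty)$. The zero may depend on $f$. The set $\mathcal F$ is closed in $C(\mathbb R)$, so it is a Baire space. Let $\Gamma$ be given by (1.1).

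### 4.1. A convergence criterion

**Theorem 4.1.** *Suppose that $\Gamma>1$. There are $M\ge1$ and $\rho\in(0,1)$, depending only on the ratios of the four bounds, such that for every $f\in\mathcal F$ and all $t_{-1}\ne t_0$ the iteration does not break down and*

$$
|t_k-t^*|\le M\rho^k|t_0-t^*|,\qquad k\ge0.
$$

*Proof.* Take $t^*=0$. All divided differences lie between $\min\mu_\pm$ and $\max L_\pm$, so there is no breakdown. Put $\kappa:=\max L_\pm/\min\mu_\pm$ and $\alpha:=1-1/\kappa$. The case $\kappa=1$ is trivial, so assume $\kappa>1$. Only nonzero iterates need to be considered. By (2.1), for $k\ge0$ and $j\in\{k-1,k\}$,

$$
|f_{k+1}|\le\kappa|f_j|,\qquad\text{and}\qquad|f_{k+1}|\le\alpha|f_j|\ \text{ if }\ t_{k+1}t_j>0.\tag{4.1}
$$

Let $P_\pm:=\omega\mu_\pm+\mu_\mp$. Define $V_k:=|f_k|/P_+$ if $t_k>0$ and $V_k:=|f_k|/P_-$ if $t_k<0$. Call an index $k\ge1$ an *anchor* if $t_kt_{k-1}>0$. We claim that consecutive anchors $k<j$ satisfy

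$$
V_j\le\bar qV_k,\qquad\bar q:=\max\{\alpha,\Gamma^{-1/2}\}<1.\tag{4.2}
$$

The signs of $t_k,\dots,t_{j-1}$ alternate. If $t_jt_k>0$, then (4.1) gives $|f_j|\le\alpha|f_{j-1}|\le\alpha|f_k|$, as required.

Otherwise we may assume by symmetry that $t_k>0>t_j$. Then $j\ge k+2$ and $t_{j-1}<t_j<0<t_{j-2}$. By (4.1) and monotonicity,
$$
f_{j-2}\le f_k,\qquad |t_{j-1}|\le|t_{k+1}|.
$$
The rescalings $f\mapsto f(c\,\cdot)/c$, $c>0$, preserve $\mathcal F$, so we may assume $f_k=P_+$. Write $|f_j|=qP_-$ and put

$$
\beta:=\frac{P_+}{L_+}+|t_j|\ \ge\ \frac{P_+}{L_+}+\frac{qP_-}{L_-}\ \ge\ \min\{1,q\}\,\Gamma.\tag{4.3}
$$

Since $k$ is an anchor, $s_k\ge\mu_+$. Hence $|t_{k+1}|=f_k/s_k-t_k\le P_+/\mu_+-P_+/L_+$, and so

$$
0<t_j-t_{j-1}\le P_+/\mu_+-\beta .
$$

Moreover,

$$
s_{j-1}=\frac{f_{j-2}}{t_{j-2}+|t_j|}\le\frac{f_{j-2}}{f_{j-2}/L_++|t_j|}\le\frac{P_+}{\beta}.
$$

Now $|f_j|=(s_{j-1}-s_j)(t_j-t_{j-1})$ and $s_j\ge\mu_-$. Therefore

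$$
qP_-\le\Big(\frac{P_+}{\beta}-\mu_-\Big)\Big(\frac{P_+}{\mu_+}-\beta\Big),
$$

and both factors are positive.

If $\beta<1$, then (4.3) gives $q<1/\Gamma$. If $\beta\ge1$, then $\omega(\omega-1)=1$ shows that the right side is at most

$$
\frac{P_+-\mu_-}{\beta}\Big(\frac{P_+}{\mu_+}-1\Big)=\frac{\omega\mu_+}{\beta}\Big(\omega-1+\frac{\mu_-}{\mu_+}\Big)=\frac{P_-}{\beta}.
$$

Thus $q\le1/\beta\le1$, and (4.3) gives $q^2\le1/\Gamma$. This proves (4.2).

Finally, suppose that $0\le k\le i$ and that no anchor lies strictly between $k$ and $i$. Alternation and (4.1) give $|f_i|\le\kappa^2\alpha^{(i-k)/2-1}|f_k|$. Hence $V_i\le M_0\alpha^{(i-k)/2}V_k$ for a constant $M_0\ge1$. Choose $\rho\in(\sqrt\alpha,1)$ so that

$$
\min\{\bar q,M_0\alpha^{N/2}\}\le\rho^N\qquad\text{for all }N\ge1.
$$

Splitting $[0,i]$ at its anchors gives $V_i\le M_0^2\rho^iV_0$. Since $V_i/|t_i|$ lies between two positive constants, the theorem follows. ∎

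The criterion tolerates arbitrarily large kinks. It holds if both ratios $L_\pm/\mu_\pm$ are below $3+\sqrt5$, whatever the value of $\mu_+/\mu_-$. It also holds if just one of them is at most $\omega$. The theorem applies locally after extending $f$ affinely outside a small interval. Thus local convergence at a semismooth root with positive lateral derivatives, proved in [8], persists when one side is only Lipschitz and strongly increasing.

### 4.2. Four-cycles and traps

Let $K$ be a compact interval containing $0$, and let $\ell>0$. A continuous function $H$ is a *trap of slope $\ell$ on $K$* if there is $\eta>0$ with the following property. Whenever $G$ is continuous and

$$
\max_K|G-H|<\eta,\qquad|u|<\eta,\qquad|v+H(0)/\ell|<\eta,
$$

the secant iteration for $G$ from $(u,v)$ is infinite, remains in $K$, and satisfies $|G(t_k)|\ge\eta$ for all $k$. In other words, an iteration that arrives at $0$ along a chord of slope close to $\ell$ is caught.

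**Proposition 4.2.**

*(i) If $\Gamma\le1$, some $F\in\mathcal F$ has a secant cycle of period four.*

*(ii) If $\Gamma<1$, there are $\ell\in(\max\mu_\pm,\min L_\pm)$, $R>0$, and a piecewise affine $H\in\mathcal F$ such that $H(t)=\ell t$ for $|t|\ge R$ and $H$ is a trap of slope $\ell$ on an interval $K\subset(-R,R)$.*

*Proof.* Take $\sigma_\pm=\mu_\pm$ for (i). For (ii), take $\sigma_\pm>\mu_\pm$ so close to $\mu_\pm$ that the number $\hat\Gamma$ below is less than $1$. Put

$$
P_\pm:=\omega\sigma_\pm+\sigma_\mp,\qquad\hat\Gamma:=\frac{P_+}{L_+}+\frac{P_-}{L_-},\qquad w:=\frac{\sigma_-}{\sigma_+},
$$

and define points $\tau_3<\tau_4<0<\tau_2<\tau_1$ by

$$
\tau_2:=\frac{P_+}{\hat\Gamma L_+},\quad\tau_4:=-\frac{P_-}{\hat\Gamma L_-},\quad\tau_1:=\tau_2+\omega-1+w^{-1},\quad\tau_3:=\tau_4-(\omega-1+w).
$$

Note that $\tau_2-\tau_4=1$. Let

$$
F(t):=\sigma_+(t-\tau_3)\ \ (t\ge\tau_2),\qquad F(t):=\sigma_-(t-\tau_1)\ \ (t\le\tau_4),\qquad F(0):=0,
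$$

and interpolate affinely. Then $F(\tau_2)=P_+$ and $F(\tau_4)=-P_-$. The two inner slopes are $\hat\Gamma L_\pm\in(P_\pm,L_\pm]$, so $F\in\mathcal F$.

A secant step from $(\tau_1,\tau_2)$ gives $\tau_3$. The step from $(\tau_2,\tau_3)$ gives $\tau_4$, because

$$
|F(\tau_3)|=\sigma_+\big(1+(2\omega-1)w+w^2\big)=P_+(\omega-1+w)=F(\tau_2)\frac{\tau_4-\tau_3}{\tau_2-\tau_4}.
$$

By symmetry, the next two steps give $\tau_1$ and $\tau_2$. This proves (i).

In case (ii), all slopes lie strictly within their bounds. We may therefore extend the two outer pieces slightly toward $0$ and interpolate again, so that $\tau_2$ and $\tau_4$ become interior points of those pieces. Since $L_\pm>P_\pm>\max\{\sigma_+,\sigma_-\}$, we can choose $\ell\in(\max\sigma_\pm,\min L_\pm)$. The point $\tau_0:=\tau_2+P_+/(\ell-\sigma_+)$ satisfies $\tau_0-F(\tau_0)/\ell=\tau_2$.

Start from $(u,v)$ near $(\tau_1,\tau_2)$ or near $(\tau_0,\tau_2)$. The next four iterates have the form $\tau_3,\hat v,\tau_1,g(v)$, where

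$$
\hat v=\tau_3+\frac{|F(\tau_3)|(v-\tau_3)}{|F(\tau_3)|+\sigma_+(v-\tau_3)},\qquad\frac{d\hat v}{dv}=\Big(\frac{|F(\tau_3)|}{|F(\tau_3)|+F(v)}\Big)^2\in(0,1).
$$

The same calculation applies to the map $\hat v\mapsto g(v)$. Hence $g(\tau_2)=\tau_2$ and $0<g'(\tau_2)<1$.

It follows that four steps map a small closed square centered at $(\tau_1,\tau_2)$ into its interior, and that they map $(\tau_0,\tau_2)$ to its center. During these steps, the function values and their consecutive differences are bounded away from zero. Let $\hat K$ be a compact interval containing $\tau_0$ and all these iterates in its interior. By compactness, if $G$ is uniformly close to $F$ on $\hat K$, then four steps for $G$ still map both the square and a small neighborhood of $(\tau_0,\tau_2)$ into the square. The iterates remain in $\hat K$, and their values remain bounded away from zero.

Thus $H(t):=F(t+\tau_0)$ is a trap of slope $\ell$ on $K:=\hat K-\tau_0$. Outside $K$, set $H(t):=\ell t$ for $|t|\ge R$ and interpolate affinely. For large $R$ the two connecting slopes are close to $\ell$, so $H\in\mathcal F$. ∎

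### 4.3. Failure from almost every starting pair

A cycle by itself affects only some starting pairs. To affect almost all of them, we first make the function affine near its zero, so that every iteration coming close lands exactly on that zero. We then move the zero slightly and put the entrance of a trap in its former position.

The difficulty is that a later perturbation may bring new iterations close to the zero. We handle this by nearly maximizing the measure of such iterations before inserting the trap. The next definition lists the modifications that this argument needs.

Let $\mathcal X$ be a metric Baire space, and let $\xi\mapsto f_\xi$ be a continuous family of admissible functions on $\mathcal I$.

**Definition 4.3.** Let $\xi_1\in\mathcal X$, let $t^\circ$ be the zero of $f_{\xi_1}$, and write $J(r):=[t^\circ-r,t^\circ+r]$. The point $\xi_1$ is *flexible* if there are positive constants $\Delta,\mu,L,\ell,R$ and a trap $H$ of slope $\ell$ on an interval $K$ such that (F1) and (F2) hold.

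**(F1)** We have $f_{\xi_1}(t)=\ell(t-t^\circ)$ on $J(\Delta)\subset\mathcal I$. For all $\xi$ near $\xi_1$, we have $f_\xi[u,v]\in[\mu,L]$ whenever $u\in\mathcal I$, $v\in J(\Delta)$, and $u\ne v$.

**(F2)** Let $\delta>0$ be sufficiently small, and let $\mathcal O$ be a neighborhood of $\xi_1$. For every $\xi_2$ close enough to $\xi_1$ and every countable set $D\subset\mathbb R$, there are $\xi_3\in\mathcal O$, $c>0$, and $\bar t\notin D$ such that:

- (a) $f_{\xi_3}(t)=f_{\xi_2}(t)$ for $|t-t^\circ|\ge3\delta$;
- (b) $f_{\xi_3}(t)=c\ell(t-\bar t)$ on $J(\delta)$;
- (c) there are $\xi^\epsilon\to\xi_3$, as $\epsilon\downarrow0$, with $f_{\xi^\epsilon}(t)=f_{\xi_3}(t)$ for $|t-\bar t|\ge R\epsilon$ and $f_{\xi^\epsilon}(\bar t+\epsilon t)=c\epsilon H(t)$ for $t\in K$.

**Lemma 4.4.** *Suppose that flexible points are dense in $\mathcal X$. Let $\nu$ be a probability measure on $\mathcal I^2$ with a positive density. For every $\varepsilon>0$, the set $\{\xi\mid\nu(\mathcal C(f_\xi))<\varepsilon\}$ contains a dense open set. For generic $\xi$, the set $\mathcal C(f_\xi)$ is Lebesgue null, and no iteration started at distinct points sufficiently near the zero breaks down.*

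*Proof.* Fix a flexible point $\xi_1$ and $\gamma>0$. Put $\kappa:=L/\mu$. Choose $\delta$ as in (F2) with $8\kappa^2\delta\le\Delta$, and let $Z:=\operatorname{int}J(3\delta)$. Let $E(\xi)$ be the set of pairs whose iteration for $f_\xi$ visits $Z$. We consider only those $\xi$ near $\xi_1$ for which the zero of $f_\xi$ lies in $J(\delta/2)$. In particular, $\mathcal C(f_\xi)\subseteq E(\xi)$.

*Step 1: iterations that visit $Z$ stay nearby.* Let $t_{-1}\ne t_0$, and let $k\ge-1$ be the first index with $t_k\in Z$. We claim that, for $\xi$ in a fixed small neighborhood of $\xi_1$:

- the iteration does not break down;
- all $t_j$ with $j\ge k$ lie in $J(\Delta)$, except possibly $t_0$ when $k=-1$;
- unless the iteration stops, it eventually remains in $J(\delta)$.

We have $|e_k|\le4\delta$. Put $i:=k$ if $k\ge0$, and $i:=1$ otherwise. By (F1) and (2.1), $|e_i|$ and $|e_{i+1}|$ are at most $4\kappa^2\delta$.

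Suppose that $j\ge i+1$ and that $|e_{j-1}|,|e_j|\le4\kappa^2\delta$. Both iterates then lie in $J(\Delta)$. If one of the two errors has modulus at most $\delta/(2\kappa)$, then (2.1) gives $|e_{j+1}|\le\delta/2$. Otherwise $r_{j-1}$ and $r_j$ are close to $\ell$, uniformly as $\xi\to\xi_1$. In that case (2.2) gives

$$
|e_{j+1}|\le\frac\kappa\mu|r_j-r_{j-1}|\cdot4\kappa^2\delta\le\frac\delta2 .
$$

The claim follows by induction.

*Step 2: choice of a near maximizer.* Put

$$
\bar\nu:=\inf_{\mathcal O}\ \sup_{\xi\in\mathcal O}\nu(E(\xi)),
$$

where $\mathcal O$ ranges over the neighborhoods of $\xi_1$. Choose an arbitrarily small open neighborhood $\mathcal O$ on which Step 1 applies and $\nu(E(\xi))\le\bar\nu+\gamma$.

If $\xi_3$ is near $\xi_1$ and satisfies (b), then $c$ is near $1$, and $f_{\xi_3}[t,\bar t]$ is near $\ell$ uniformly for $t\in J(\Delta)\setminus\{\bar t\}$. We may therefore shrink $\mathcal O$ so that every such $\xi_3\in\mathcal O$ satisfies

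$$
\Big|\frac{cH(0)}{f_{\xi_3}[t,\bar t]}-\frac{H(0)}\ell\Big|<\eta,\qquad t\in J(\Delta)\setminus\{\bar t\},\tag{4.4}
$$

where $\eta$ is the constant of the trap.

Choose $\xi_2\in\mathcal O$, close enough to $\xi_1$ for (F2), with $\nu(E(\xi_2))\ge\bar\nu-\gamma$. Let $D$ be the set of points that occur as an iterate for $f_{\xi_2}$ with positive $\nu$-probability. Each iterate has at most countably many atoms, so $D$ is countable. Take $\xi_3$, $c$, $\bar t$, and $\xi^\epsilon$ from (F2).

For almost every $w=(t_{-1},t_0)\in E(\xi_2)$, the points $t_{-1},t_0,\bar t$ are distinct and the iteration for $f_{\xi_2}$ avoids $\bar t$. Fix such a $w$. By (a), the iterations for $f_{\xi_2}$ and $f_{\xi_3}$ agree up to and including their first visit to $Z$, at an index $k$. By Step 1 and (b), the iteration for $f_{\xi_3}$ reaches $t_N=\bar t$ at some index $N>\max\{k,0\}$.

By (2.1), $r_{N-1}=r_{N-2}$. By Step 1, at least one of $t_{N-1}$ and $t_{N-2}$ lies in $J(\Delta)$. Hence (4.4) gives

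$$
\big|cH(0)/r_{N-1}-H(0)/\ell\big|<\eta.\tag{4.5}
$$

*Step 3: insertion of the trap.* For small $\epsilon$, depending on $w$, condition (c) shows that the iteration for $f_{\xi^\epsilon}$ has the same iterates $t_{-1},\dots,t_N$. Its next iterate satisfies

$$
\frac{t_{N+1}-\bar t}{\epsilon}\longrightarrow-\frac{cH(0)}{r_{N-1}}\qquad(\epsilon\downarrow0).
$$

By (4.5), the rescaled pair $(t_N-\bar t,\,t_{N+1}-\bar t)/\epsilon$ enters the trap for all small $\epsilon$.

Fix such an $\epsilon$. The iterates up to $t_{N+1}$ depend continuously on the parameter and the starting pair. The function $G(t):=f_\xi(\bar t+\epsilon t)/(c\epsilon)$ is uniformly close to $H$ on $K$ when $\xi$ is near $\xi^\epsilon$. The iteration therefore visits $Z$ and is trapped for all $(\xi,w')$ near $(\xi^\epsilon,w)$.

Let $T$ be the interior of $\{(\xi,w)\mid w\in E(\xi)\setminus\mathcal C(f_\xi)\}$, and let $T(\xi)$ be its section at $\xi$. We have shown that almost every $w\in E(\xi_2)$ lies in $T(\xi^\epsilon)$ for all small $\epsilon$. By Fatou's lemma, some $\xi^\epsilon\in\mathcal O$ satisfies $\nu(T(\xi^\epsilon))>\bar\nu-2\gamma$.

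Since $T$ is open, $\xi\mapsto\nu(T(\xi))$ is lower semicontinuous. The same inequality thus holds on a nonempty open subset of $\mathcal O$. On that subset,

$$
\nu(\mathcal C(f_\xi))\le\nu(E(\xi))-\nu(T(\xi))<3\gamma .
$$

Since flexible points are dense, the first assertion follows. Intersecting over $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\mathcal C(f_\xi)$ is generically null. Step 1 gives the assertion about breakdown on a dense open set. ∎

**Theorem 4.5.** *If $\Gamma<1$, then $\mathcal C(f)$ is Lebesgue null for generic $f\in\mathcal F$.*

*Proof.* Take $\ell$ and $H$ from Proposition 4.2(ii). Let $f\in\mathcal F$ have zero $t^\circ$. Replace $f$ by $\ell(t-t^\circ)$ on $J(\Delta)$, and shift its two outer parts vertically to restore continuity. The resulting function $g_1$ belongs to $\mathcal F$, satisfies (F1), and tends to $f$ as $\Delta\downarrow0$.

To verify (F2), let $3\delta\le\Delta$, let $g_2\in\mathcal F$ be close to $g_1$, and choose $\bar t\notin D$ close to $t^\circ$. Define $g_3(t):=\ell(t-\bar t)$ on $J(\delta)$ and $g_3(t):=g_2(t)$ for $|t-t^\circ|\ge3\delta$, with affine interpolation in between. The connecting slopes are close to $\ell$, so $g_3$ belongs to $\mathcal F$ and is close to $g_1$. This gives (a) and (b) with $c=1$.

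Replacing $g_3$ on $J(\delta)$ by $\epsilon H((t-\bar t)/\epsilon)$ gives (c). Thus flexible points are dense, and Lemma 4.4 applies. ∎

## 5. The secant method for (CP)

If $\mu_\pm=\mu$ and $L_\pm=L$, then $\Gamma=(3+\sqrt5)\mu/L$. Comparison with (2.3) explains the definition of $\theta_c$.

### 5.1. Convergence below the critical angle

**Theorem 5.1.** *Let $p$ be a gauge satisfying the standing assumptions, and suppose that $\theta^*<\theta_c$. There are $\delta,M>0$ and $\rho\in(0,1)$, depending only on $\theta^*$, with the following property. From any distinct starting points satisfying*

$$
|\lambda_i/\lambda^*-1|\le\delta\,(1-\varrho/\|b\|),\qquad i=-1,0,
$$

*the secant iteration for (E) succeeds, and $|\lambda_k-\lambda^*|\le M\rho^k|\lambda_0-\lambda^*|$ for $k\ge0$.*

*Proof.* For $0<\delta'<1$, let $J$ be the interval on which $|\lambda/\lambda^*-1|\le\delta'(1-\varrho/\|b\|)$. Since $\|z(\lambda^*)\|\ge\|b\|-\varrho$, inequality (3.1) gives

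$$
\|z(\lambda)-z(\lambda^*)\|=\|y(\lambda)-y(\lambda^*)\|\le\delta'\min\{\|y(\lambda^*)\|,\|z(\lambda^*)\|\},\qquad\lambda\in J.
$$

Hence $J\subset(0,\lambda_\infty)$ and $|\theta(\lambda)-\theta^*|\le2\arcsin\delta'$ on $J$. Also, $\varphi(\lambda)/\lambda$ is within a factor $(1+\delta')/(1-\delta')$ of $\varrho/\lambda^*$ there.

Take $\delta'$ small in terms of $\theta^*$. By (2.3), $\varphi$ has slopes in an interval $[\mu,L]$ on $J$, where $L/\mu$ depends only on $\theta^*$ and is less than $3+\sqrt5$. Extend $\varphi-\varrho$ from $J$ to $\mathbb R$ with slope $\mu$, and apply Theorem 4.1. With $\delta:=\delta'/M$, all iterates remain in $J$. ∎

### 5.2. Generic failure above the critical angle

Fix $(A,b,\varrho)$ with $\operatorname{rank}A=m\ge2$. For $\Lambda>0$, let

$$
\mathcal X_\Lambda:=\{Q\in\mathcal K\mid\theta^*>\theta_c,\ \lambda^*<\Lambda\},
$$

an open subset of $\mathcal K$. For $Q\in\mathcal X_\Lambda$, the function $f_Q:=\varphi_Q-\varrho$ is admissible on $\mathcal I=(0,\Lambda)$.

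To apply Lemma 4.4, we must alter $\varphi_Q$ near its root while leaving it exactly unchanged elsewhere. We first attach an exposed arc to $Q$ and then cut along that arc.

**Proposition 5.2.** *Flexible points are dense in $\mathcal X_\Lambda$.*

*Proof.* Let $Q_0\in\mathcal X_\Lambda$ have root $\lambda^*$ and angle $\theta^*$, and write $J(r):=[\lambda^*-r,\lambda^*+r]$. Because $\theta^*>\theta_c$, the bounds in Proposition 3.3 can be chosen with $L_0/\mu_0>3+\sqrt5$. Apply Proposition 4.2(ii) with $\mu_\pm=\mu_0$ and $L_\pm=L_0$ to obtain $\ell$, $H$, $K$, and $R$. Let $u$ and $a$ be the curves of Proposition 3.3 for

$$
\psi(\lambda):=\varrho+\ell(\lambda-\lambda^*),\qquad W(\lambda^*):=W^*.
$$

*Step 1: attaching the arc.* Let $0<\zeta<1$. We have $u(\lambda^*)\in Q_0$ and $|\langle\cdot,a(\lambda^*)\rangle|\le1$ on $Q_0$. Choose $\Delta$ so small that $J(\Delta)\subset\mathcal I$, that Proposition 3.3 applies on $J(\Delta)$, and that

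$$
u(s)\in(1+\zeta)Q_0,\qquad|\langle\cdot,a(s)\rangle|<1\ \text{ on }(1-\zeta)Q_0,\qquad s\in J(\Delta).
$$

Define

$$
Q_1:=\operatorname{conv}\big((1-\zeta)Q_0\cup\{\pm u(s)\mid s\in J(\Delta)\}\big).
$$

By Proposition 3.3(i), for every $s\in J(\Delta)$,

$$
|\langle v,a(s)\rangle|\le1\ \text{ for }v\in Q_1,\quad\text{with equality only at }v=\pm u(s).\tag{5.1}
$$

Thus $u_{Q_1}=u$ and $\varphi_{Q_1}=\psi$ on $J(\Delta)$. In particular, $Q_1$ has the same root and angle as $Q_0$. Since $Q_1\to Q_0$ as $\zeta\downarrow0$, it suffices to prove that $Q_1$ is flexible.

The upper slope bound in (F1) follows from (3.1). For the lower bound, take a compact interval $J'\subset(0,\lambda_\infty(Q_1))$ containing $J(\Delta)$ in its interior. By Lemma 2.2(ii) and continuity, $\varphi_Q'$ has a positive lower bound almost everywhere on $J'$, uniformly for $Q$ near $Q_1$. Since $\varphi_Q$ is nondecreasing and $\mathcal I$ is bounded, (F1) follows.

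*Step 2: a separation estimate.* Let $0<r<r'\le\Delta$. We claim that there is $\gamma>0$ such that, for all $Q$ near $Q_1$,

$$
|\langle u_Q(\lambda),a(s)\rangle|\le1-\gamma\qquad\text{if }s\in J(r)\text{ and }|\lambda-\lambda^*|\ge r'.\tag{5.2}
$$

Suppose not. By compactness and (5.1), there are $Q^j\to Q_1$ and $\lambda_j$ with $|\lambda_j-\lambda^*|\ge r'$ such that $u_{Q^j}(\lambda_j)\to\pm u(s)$ for some $s\in J(r)$. Then $\|u_{Q^j}(\lambda_j)\|\to\psi(s)/s$.

By Proposition 3.1, $\|u_{Q^j}(\cdot)\|$ is nonincreasing. The function $\psi(\lambda)/\lambda$ is strictly decreasing, because $\ell<\varrho/\lambda^*$. If $\lambda_j\ge\lambda^*+r'$ along a subsequence, we obtain

$$
\frac{\psi(s)}s\le\lim_j\|u_{Q^j}(\lambda^*+r')\|=\frac{\psi(\lambda^*+r')}{\lambda^*+r'}<\frac{\psi(s)}s,
$$

a contradiction. The case $\lambda_j\le\lambda^*-r'$ is symmetric.

*Step 3: cutting along the arc.* Let $3\delta\le\Delta$, and let $\mathcal O$ be a neighborhood of $Q_1$. Take one $\gamma$ for which (5.2) holds with both $(r,r')=(2\delta,3\delta)$ and $(r,r')=(\delta/2,\delta)$. Choose $c_0\in(1-\gamma,1)$ so close to $1$ that:

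- every $Q\in\mathcal K$ with $c_0Q_1\subseteq Q\subseteq c_0^{-1}Q_1$ lies in $\mathcal O$ and satisfies both instances of (5.2);
- for all $c\in[c_0,1]$, we have $cJ(\delta)\subseteq J(2\delta)$ and $\lambda^*/c\in\operatorname{int}J(\delta)$.

Put $c_1:=(1+c_0)/2$, and consider any $Q_2\in\mathcal K$ with $c_1Q_1\subseteq Q_2\subseteq c_0^{-1}Q_1$. Given a countable set $D$, choose $c\in(c_0,c_1)$ with $\bar\lambda:=\lambda^*/c\notin D$. Define

$$
S:=\{v\mid|\langle v,a(s)\rangle|\le1\ \text{ for all }s\in J(2\delta)\},\qquad Q_3:=Q_2\cap cS.
$$

Then $cQ_1\subseteq Q_3\subseteq Q_2$, so $Q_3\in\mathcal O$.

If $|\lambda-\lambda^*|\ge3\delta$, then (5.2) gives $u_{Q_2}(\lambda)\in cS$. Hence $u_{Q_3}(\lambda)=u_{Q_2}(\lambda)$, which is (a).

If $\lambda\in J(\delta)$, then $u(c\lambda)\in c^{-1}Q_3\subseteq S$. Proposition 3.3(ii) gives

$$
\varphi_{Q_3}(\lambda)=\varphi_{c^{-1}Q_3}(c\lambda)=\psi(c\lambda)=\varrho+c\ell(\lambda-\bar\lambda),
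$$

which is (b).

*Step 4: inserting the trap.* Choose a nonnegative tent function $\chi$, supported in an interval $[R,R']$, such that $H\pm\chi$ have slopes in $[\mu_0,L_0]$ and

$$
\int\chi(t)\,dt>\Big|\int(H(t)-\ell t)\,dt\Big|.
$$

A sufficiently wide tent with small slopes has these properties. For $\varsigma\in[-1,1]$, put

$$
\psi^\epsilon(s):=\varrho+\epsilon\,(H+\varsigma\chi)\Big(\frac{s-\lambda^*}{\epsilon}\Big).
$$

This function equals $\psi$ outside $J(R'\epsilon)$, and

$$
\int_{J(\Delta)}\frac{\psi^\epsilon(s)^2-\psi(s)^2}{s^2}\,ds=\frac{2\varrho\epsilon^2}{(\lambda^*)^2}\int\big(H(t)-\ell t+\varsigma\chi(t)\big)\,dt+O(\epsilon^3).
$$

For small $\epsilon$, the left side has opposite signs at $\varsigma=\pm1$. Choose $\varsigma=\varsigma(\epsilon)$ to make it zero. Then $-(\psi^\epsilon)^2/(2s^2)$ has a primitive $W^\epsilon$ that equals $W$ on both sides of $J(R'\epsilon)$.

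For small $\epsilon$, Proposition 3.3 applies to $(\psi^\epsilon,W^\epsilon)$. The resulting curves $u^\epsilon,a^\epsilon$ agree with $u,a$ outside $J(R'\epsilon)$ and converge to them uniformly. Define $S^\epsilon$ in the same way as $S$, with $a^\epsilon$ in place of $a$, and put $Q^\epsilon:=Q_2\cap cS^\epsilon$. Since $Q_2$ is bounded, $Q^\epsilon\to Q_3$. Since $c>c_0$, both instances of (5.2) hold for $Q^\epsilon$ when $\epsilon$ is small.

First let $\lambda\in J(\delta)$. We have $cQ_1\subset\operatorname{int}Q_2$, so $cu^\epsilon(c\lambda)\in Q_2$ for small $\epsilon$, uniformly in $\lambda$. Proposition 3.3(i) gives $u^\epsilon(c\lambda)\in S^\epsilon$. As in Step 3, we conclude that $\varphi_{Q^\epsilon}(\lambda)=\psi^\epsilon(c\lambda)$.

Now let $|\lambda-\lambda^*|\ge\delta$. By (5.2), both $u_{Q_3}(\lambda)$ and $u_{Q^\epsilon}(\lambda)$ satisfy

$$
|\langle\cdot,a(s)\rangle|\le1-\gamma<c,\qquad s\in J(\delta/2).
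$$

For small $\epsilon$, uniformly in $\lambda$, they also satisfy $|\langle\cdot,a^\epsilon(s)\rangle|\le c$ for these $s$. All the other constraints defining $Q_3$ and $Q^\epsilon$ are identical. Both projections therefore lie in $Q_3\cap Q^\epsilon$, and so they coincide.

We have shown that $f_{Q^\epsilon}(\lambda)=f_{Q_3}(\lambda)$ for $|\lambda-\bar\lambda|\ge R'\epsilon/c$, and that $f_{Q^\epsilon}(\bar\lambda+\epsilon t/c)=\epsilon H(t)$ for $t\in K$. After renaming $\epsilon/c$ as $\epsilon$, this is (c), with $R'$ in place of $R$. ∎

**Theorem 5.3.** *Let $A\in\mathbb R^{m\times n}$ have rank $m\ge2$, and let $0<\varrho<\|b\|$. The norms on $\mathbb R^n$ with $\theta^*>\theta_c$ form a nonempty open set. For a generic norm in this set:*

*(i) the pairs $(\lambda_{-1},\lambda_0)\in(0,\infty)^2$ from which the secant iteration for (E) succeeds form a Lebesgue null set;*

*(ii) the iteration does not break down from any two distinct points sufficiently near $\lambda^*$.*

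*Thus almost every pair near $(\lambda^*,\lambda^*)$ generates an infinite sequence that does not converge to $\lambda^*$.*

*Proof.* The first assertion follows from Proposition 3.2 and the continuity of $\theta^*$. Apply Lemma 4.4 and Proposition 5.2 for each positive integer $\Lambda$. A successful iteration on $(0,\infty)$ is bounded, so it is also a successful iteration on $(0,\Lambda)$ for some integer $\Lambda>\lambda^*$. Hence (i) and (ii) hold for generic $Q\in\bigcup_\Lambda\mathcal X_\Lambda$.

The inverse image of a nowhere dense set under a continuous open map is nowhere dense. Proposition 3.2 therefore transfers the conclusion to norms. ∎

### 5.3. The $\ell_1$ penalty and the role of the noise level

For the $\ell_1$ penalty, [5] proves three-step quadratic convergence in some neighborhood of $\lambda^*$. Below the critical angle, Theorem 5.1 gives a relative radius of convergence that depends only on $\theta^*$ and $\varrho/\|b\|$. Above it, the successful pairs can have arbitrarily small measure.

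**Corollary 5.4.** *Let $p=\|\cdot\|_1$, let $\operatorname{rank}A=m\ge2$, and suppose that $\theta^*>\theta_c$. For all $\varepsilon,\Lambda>0$, one can append to $A$ finitely many columns of the form $Av$, with $\|v\|_1\le1+\varepsilon$, so that the following holds. For the resulting Lasso instance, with the same $b$ and $\varrho$, the successful pairs in $(0,\Lambda)^2$ have Lebesgue measure less than $\varepsilon$. This bound persists under all sufficiently small perturbations of the enlarged matrix.*

*Proof.* Write $Q_A:=\{u\mid\|A^Tu\|_\infty\le1\}$. Choose a small neighborhood $\mathcal O$ of $Q_A$ on which $\theta^*>\theta_c$, $\lambda^*$ is bounded, and every body lies between the balls of radii $d_1$ and $d_2$ about the origin, where $0<d_1<d_2$.

For $Q\in\mathcal O$ and $\lambda<\lambda_\infty$, we have $\varphi_Q(\lambda)/\lambda\ge d_1$ and $\cos\theta(\lambda)\ge d_1/d_2$. By (2.3), $\varphi_Q'\ge d_1^3/d_2^2$ almost everywhere on $(0,\lambda_\infty)$. A new iterate can exceed both its predecessors only if both lie below $\lambda^*$, and it is then at most $\lambda^*+\varrho d_2^2/d_1^3$. Choose $\Lambda'\ge\Lambda$ larger than this bound throughout $\mathcal O$. For pairs in $(0,\Lambda')^2$, success on $(0,\infty)$ is then the same as success on $(0,\Lambda')$.

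The bodies $Q\in\mathcal O$ with $(1+\varepsilon)^{-1}Q_A\subseteq Q\subseteq Q_A$ form a set with nonempty interior. By Lemma 4.4 and Proposition 5.2, this set contains a nonempty open subset on which the required measure is less than $\varepsilon$. That subset contains a symmetric polytope

$$
Q=\{u\mid|\langle a_i,u\rangle|\le1,\ i=1,\dots,N\}.
$$

Since $Q\subseteq Q_A$, this is the body associated with the matrix $[A\ a_1\cdots a_N]$. Since $Q\supseteq(1+\varepsilon)^{-1}Q_A$, polarity gives $a_i=Av_i$ with $\|v_i\|_1\le1+\varepsilon$. The last assertion holds because the body depends continuously on a matrix of full row rank. ∎

In Theorem 5.3, the noise level is fixed before the norm is chosen. The next result describes what happens in the opposite order.

**Proposition 5.5.**

*(i) Fix $A$, $b$, and a gauge satisfying the standing assumptions. For almost every $\varrho\in\varphi((0,\lambda_\infty))$, the secant iteration for (E) from distinct points near $\lambda^*$ reaches $\lambda^*$ or converges to it Q-superlinearly.*

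*(ii) Fix $A$ of rank $m\ge2$ and $b\ne0$. For a generic norm, the conclusion of Theorem 5.3(i) holds for generic $\varrho$ in the open set $\{\varrho\in(0,\|b\|)\mid\theta^*>\theta_c\}$.*

*Proof.* (i) The locally Lipschitz function $\varphi$ maps its null set of nondifferentiability to a null set. Hence $\varphi'(\lambda^*)$ exists for almost every $\varrho$. By Lemma 2.2(ii), $\varphi$ has slopes in some $[\mu,L]\subset(0,\infty)$ near $\lambda^*$. Lemma 2.1 gives

$$
|e_1|\le\frac L\mu|e_0|,\qquad|e_{k+1}|\le\frac{L}{\mu^2}|r_k-r_{k-1}|\,|e_k|\quad(k\ge1).
$$

Since $\varphi[\lambda,\lambda^*]\to\varphi'(\lambda^*)$ as $\lambda\to\lambda^*$, the coefficient of $|e_k|$ is at most $1/2$ in a small neighborhood. The iterates therefore converge, and this coefficient then tends to zero.

(ii) The pairs $(p,\varrho)$ for which $\theta^*>\theta_c$ and the successful set has positive measure form a Borel set. By Theorem 5.3, its section at each $\varrho$ is meager. The Kuratowski–Ulam theorem [3, Theorem 8.41] states that a Borel subset of a product of two Polish spaces is meager if and only if its generic section, in either variable, is meager. Applying it in each variable in turn proves (ii). ∎

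## 6. Conclusion

Positivity of the Clarke Jacobian does not suffice to extend the local secant theory of [5] to all gauges. Local convergence does extend when $\theta^*<\theta_c$. For fixed data with full row rank $m\ge2$ and a generic norm with $\theta^*>\theta_c$, the unsafeguarded iteration fails from almost every starting pair.

These norms do not satisfy the semismoothness hypothesis of [5], so there is no conflict with the results proved there. Corollary 5.4 shows, however, that the same mechanism affects Lasso instances, for which the hypothesis holds. We have not treated the boundary case $\theta^*=\theta_c$, nor the convergence rate of the safeguarded method of [5] for generic norms.
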